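# The best-case rate for local empirical processes under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the uniform error of a local empirical process can be under strong mixing. Consider real observations with a common bounded density. Suppose their mixing coefficients are bounded by a regularly decaying sequence $\bar\alpha(k)$ whose order lies between $k^{-3}$ and $(\log k)^{-3}$, and take bandwidths $n^{-1}\log(1/\bar\alpha(n))\le h\le n^{-\gamma}$. For *every* such sequence of observations, the normalized window counts have uniform error at least of order $\sqrt{\log(1/\bar\alpha(n))}$, with probability tending to one. Conversely, we construct a stationary sequence with this mixing rate that obeys a deterministic bound of the same order, simultaneously over sample sizes, evaluation points and these bandwidths. Thus the iid rate $\sqrt{\log n}$ cannot be beaten under any polynomial decay, but it can be lowered to $\sqrt{\log\log n}$ under logarithmic decay. Under exponential decay and with $h=n^{-\gamma}$, not even the iid constant can be beaten.

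## 1. Introduction

In this paper, we find the smallest order that the uniform error of a local empirical process can have at a given rate of strong mixing. Alvarez and Pinto (2023) study

$$S_n(x,f;h)=\frac1{\sqrt{nh}}\sum_{i=1}^n\mathbf 1\{x-h\le X_i\le x+h\}f(Z_i)$$

when the $X_i$ have a common bounded density and the $\alpha$-mixing coefficients decay exponentially. They assume neither stationarity nor joint densities. For density estimation with polynomial bandwidths they obtain a uniform error of order $\log n$, and compare it with the iid rate $\sqrt{\log n}$ of Einmahl and Mason (2005). Their assumptions allow later observations to compensate for the imbalances of earlier ones. It is therefore not clear that the iid rate is the limit of possible improvement for a given sequence.

We show that, for polynomial bandwidths and regular mixing rates $\bar\alpha(k)$ between $k^{-3}$ and $(\log k)^{-3}$, the limit for window counts is $\sqrt{\log(1/\bar\alpha(n))}$. The lower bound holds for every sequence in the class. It is attained by one stationary sequence, which satisfies a Bernstein-type bound with probability one, for all intervals and all sample sizes.

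We then specialize to kernel density estimation. Within our family of rates, polynomial decay is exactly the condition under which the iid rate cannot be beaten. In particular, for no sequence satisfying the assumptions of Alvarez and Pinto can their rate be lowered by more than a factor of order $\sqrt{\log n}$. Under slower decay, our example makes kernel estimators converge faster than the iid minimax rate.

The closest results we know are of two kinds. The first kind recovers iid behaviour under dependence. Neumann (1998) and Liu and Wu (2010) do so for density estimators, under fast decay of dependence and assumptions on conditional densities. Our lower bound needs no such densities and allows nonsummable coefficients. Recent maximal inequalities under strong mixing, such as those of Dedecker, Kroll, Merlevède and Wendler (2026), bound the error from above. The second kind constructs samples more regular than iid ones by balancing dyadic intervals, as in the van der Corput sequence or the thinning scheme of Dwivedi et al. (2019). These constructions are not subject to a mixing constraint, which is the main difficulty here.

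Section 2 states the main results, Section 3 treats density estimation, and Section 4 lists open questions. The proofs are in the appendices.

## 2. A lower bound and a matching example

For a sequence $\{Y_i\}$, let $\alpha(k)$ be the supremum of $|\mathbb P[A\cap B]-\mathbb P[A]\mathbb P[B]|$ over all $t$, all $A\in\sigma(Y_i:i\le t)$ and all $B\in\sigma(Y_i:i\ge t+k)$. Let $\rho(k)$ be the supremum of the correlations between square-integrable variables measurable with respect to these two $\sigma$-fields. Then $\alpha(k)\le\rho(k)$. We write

$$\Delta_n(f;h)=\sup_{x\in\mathbb R}\big|S_n(x,f;h)-\mathbb E[S_n(x,f;h)]\big|.$$

Mixing rates are written as $\bar\alpha(k)=e^{-3L(k)}$, with $L$ as follows.

**Assumption 1.** The function $L:[1,\infty)\to[1,\infty)$ is nondecreasing, $L(k)/\log(ek)$ is nonincreasing, and

$$1+\log\log(ek)\le L(k)\le\log(ek).$$

It follows that $L(2n)\le2L(n)$, and that $L(n^\theta)\ge\theta L(n)$ for $0<\theta\le1$.

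**Theorem 1.** *Let $L$ satisfy Assumption 1 and let $\gamma\in(0,1)$. Let $\{(X_i,Z_i)\}_{i\in\mathbb N}$ satisfy $\alpha(k)\le C_0e^{-3L(k)}$ for all $k$, where the $X_i$ are real valued with a common bounded density $g$. Let $f$ be measurable with $\kappa^{-1}\le f\le\kappa$ for some $\kappa\ge1$. There are constants $c,C>0$, depending only on $g,\kappa,\gamma,C_0$, such that*

$$\mathbb P\Big[\Delta_n(f;h)\le c\sqrt{L(n)}\Big]\le Ce^{-cL(n)}\qquad\text{whenever}\quad \frac{L(n)}n\le h\le n^{-\gamma}.$$

The proof is in Appendix A. We show that the empirical distribution of the errors across windows has a small Fourier transform on a long interval. This is impossible for a distribution with short support.

**Theorem 2.** *Let $L$ satisfy Assumption 1. There is a strictly stationary sequence $\{U_i\}$ of uniform variables on $[0,1]$, with $\rho(k)\le e^{-3L(k)}$ for all $k\ge1$, such that almost surely*

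$$\Big|\sum_{i=1}^n\mathbf 1\{U_i\in J\}-n|J|\Big|\le C\Big(\sqrt{n|J|L(n)}+L(n)\Big)\tag{1}$$

*for every $n\ge1$ and every interval $J\subset[0,1]$. The constant $C$ is absolute.*

The proof is in Appendix B. The binary digits of the $U_i$ are supplied by random walks conditioned to have small increments at every time scale. The main step shows that this conditioning creates very little correlation between past and future.

Let $G$ be a distribution function with bounded density $g$, and set $X_i=G^{-1}(U_i)$. By (1), almost surely,

$$\Delta_n(1;h)\le C\Big(\sqrt{\|g\|_\infty L(n)}+\frac{L(n)}{\sqrt{nh}}\Big)\qquad\text{for all }n\ge1,\ h>0.\tag{2}$$

Together with Theorem 1, this identifies the best-case rate in the Orlicz norm associated with $\psi_1(x)=e^x-1$.

**Corollary.** *Fix a bounded density $g$, a function $L$ satisfying Assumption 1, and $\gamma\in(0,1)$. Let $L(n)/n\le a_n\le n^{-\gamma}$ and $b_n>a_n$. Then, as $n\to\infty$,*

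$$\inf\Big\|\sup_{h\in[a_n,b_n)}\Delta_n(1;h)\Big\|_{\psi_1}\asymp\sqrt{\log(1/\bar\alpha(n))},$$

*where the infimum is over all sequences with marginal density $g$ and $\alpha(k)\le\bar\alpha(k)$ for all $k$.*

**Remark 1 (Function classes).** Theorem 1 bounds from below the supremum over any class containing a bounded positive function that is bounded away from zero. Some sign condition is needed. If the $X_{2i}$ are iid, $X_{2i-1}=X_{2i}$ and $f(Z_i)=(-1)^i$, then $S_n$ vanishes for even $n$.

**Remark 2 (Data-driven bandwidths).** Since (2) holds on a single event of probability one, the bandwidth in it may depend arbitrarily on the data.

## 3. Application: kernel density estimation

The uniform error of the density estimator with the uniform kernel, around its mean, is $\Delta_n(1;h)/(2\sqrt{nh})$. Take $h=n^{-\gamma}$ with $0<\gamma<1$. The two monotonicity conditions in Assumption 1 are preserved by maxima and minima. We may therefore truncate $L$ to the permitted range, and we obtain the following rates.

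| Bound on $\alpha(k)$ | Best-case order of $\Delta_n(1;h)$ |
|---|---|
| $O(k^{-a})$, any $a>0$ | $\sqrt{\log n}$ |
| $O(\exp(-(\log k)^s))$, $0<s<1$ | $(\log n)^{s/2}$ |
| $O((\log k)^{-r})$, $r\ge3$ | $\sqrt{\log\log n}$ |

The first row is attained by iid data. In general $L(k)/\log(ek)$ decreases to a limit, and the iid rate can be beaten precisely when this limit is zero.

For iid data and uniformly continuous $g$, one has $\Delta_n(1;h)\sim2\sqrt{\|g\|_\infty\log(1/h)}$ (Stute, 1982; Giné and Guillou, 2002). For $a\le3$, Theorem 2 gives a sequence with $\rho(k)\le k^{-a}$ and $\Delta_n(1;h)\le C\sqrt{a\|g\|_\infty\log n}$ for large $n$, with $C$ absolute. So polynomial mixing can beat the iid *constant* when $a/\gamma$ is small. Exponential mixing cannot, as we prove in Appendix C.

**Theorem 3.** *Let the $X_i$ have a common bounded density $g$, with essential supremum $\|g\|_\infty$, and let $\alpha(k)\le e^{-2ck}$ for some $c>0$. If $h=n^{-\gamma}$ with $0<\gamma<1$, then for every $\tau>0$,*

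$$\mathbb P\Big[\Delta_n(1;h)\ge(2-\tau)\sqrt{\|g\|_\infty\log(1/h)}\Big]\to1.$$

Finally, let $K$ be a kernel of bounded variation supported in $[-1,1]$, and let $\hat g_h$ be the corresponding estimator. Such a kernel is a finite signed mixture of indicators of subintervals of $[-1,1]$. For the sequence $X_i=G^{-1}(U_i)$, (1) therefore gives, almost surely and for all $n$ and $h$,

$$\|\hat g_h-\mathbb E\hat g_h\|_\infty\le C_K\Big(\sqrt{\frac{\|g\|_\infty L(n)}{nh}}+\frac{L(n)}{nh}\Big).$$

This tends to zero as soon as $nh/L(n)\to\infty$. If $g$ is $s$-Hölder and $K$ has sufficiently high order, balancing with the bias gives the rate $(L(n)/n)^{s/(2s+1)}$. When $L(n)=o(\log n)$, this is faster than the iid minimax rate $(\log n/n)^{s/(2s+1)}$ of Khasminskii (1978).

## 4. Concluding remarks

For the mixing rates and bandwidths considered here, we have found the least uniform error compatible with strong mixing, up to constants. These results concern the best sequence in a class, and we make no claim about the worst one.

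Three questions remain. We do not know the best-case rate for decay slower than $(\log k)^{-3}$, and we do not claim that the exponent $3$ is critical. We have not found the best constant under polynomial decay. Lastly, our passage from dyadic intervals to arbitrary windows uses that $X$ is one-dimensional.

## Appendix A. Proof of Theorem 1

Constants $c,C$ depend only on $g,\kappa,\gamma,C_0$ and may change between lines. By enlarging $C$, we may assume that $n$ is large.

We use two standard inequalities for variables $\xi,\xi'$ measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$. The first is $|\mathrm{Cov}(\xi,\xi')|\le C\sqrt\alpha\,\|\xi\|_4\|\xi'\|_4$ (Davydov, 1968). The second is $|\mathbb E\xi\xi'-\mathbb E\xi\,\mathbb E\xi'|\le16\alpha$, for complex variables of modulus at most one.

Cover a fixed bounded interval of probability at least $1/2$ by a family $\mathcal W$ of at most $C/h$ disjoint half-open windows of length $2h$. Their endpoints have probability zero, and each window has probability at most $\bar p=2\|g\|_\infty h$. For a set $A$ of indices, let $N_A(I)=\#\{i\in A:X_i\in I\}$.

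We first show that the observations cannot concentrate in a few windows. The Cantor-type index sets in the proof are borrowed from Merlevède, Peligrad and Rio (2009).

**Lemma 1.** *There is $c_1\in(0,1]$ such that, for every interval $A$ of $k$ indices with $k\bar p\le1/4$,*

$$\sum_{I\in\mathcal W}\mathbb P[N_A(I)\ge1]\ge c_1k.$$

*Proof.* Let $d_j=b\lceil2^{j/2}\rceil$, where $b$ is an integer to be chosen. Put $\mathcal C_0=\{1\}$, $k_0=1$, and

$$\mathcal C_{j+1}=\mathcal C_j\cup(\mathcal C_j+k_j+d_j),\qquad k_{j+1}=2k_j+d_j.$$

Then $|\mathcal C_j|=2^j$, $\mathcal C_j\subset[1,k_j]$ and $2^j\le k_j\le Cb2^j$. Let $R_j$ be the infimum, over translates of $\mathcal C_j$, of the expected number of windows hit by the observations with those indices. We have $R_0\ge1/2$.

Let $V,V'$ be the sets of windows hit by the two halves of a translate of $\mathcal C_{j+1}$. Each has at most $2^j$ elements. Take auxiliary independent signs $\varepsilon_I$. Davydov's inequality, Hölder's inequality and $\mathbb E_\varepsilon(\sum_{I\in V}\varepsilon_I)^4\le3|V|^2$ give

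$$\sum_I\mathrm{Cov}(\mathbf 1_{I\in V},\mathbf 1_{I\in V'})=\mathbb E_\varepsilon\,\mathrm{Cov}\Big(\sum_{I\in V}\varepsilon_I,\sum_{I\in V'}\varepsilon_I\Big)\le C2^j\sqrt{\alpha(d_j)}.$$

Also $\sum_I\mathbb P[I\in V]\,\mathbb P[I\in V']\le4^j\bar p$. These two estimates bound $\mathbb E|V\cap V'|$, so

$$\frac{R_{j+1}}{2^{j+1}}\ge\frac{R_j}{2^j}-2^{j-1}\bar p-C\sqrt{\alpha(d_j)}.$$

Since $\alpha(m)\le C_0(\log em)^{-3}$, we can fix $b$ so that $C\sum_j\sqrt{\alpha(d_j)}\le1/8$. Then $R_j\ge2^j/4$ whenever $2^j\bar p\le1/4$. Take the largest $j$ with $k_j\le k$. ∎

We now prove the theorem. Set

$$\epsilon=\sqrt h+e^{-3L(h^{-1/2})},\qquad\delta=\sqrt\epsilon,\qquad k=\lfloor\delta/h\rfloor.$$

Assumption 1 and $h\le n^{-\gamma}$ give

$$\delta\le C(\log n)^{-3/2},\qquad\delta\le Ce^{-cL(n)}.\tag{3}$$

For large $n$ we have $\delta/(2h)\le k\le n$ and $k\bar p\le1/4$. Take $Q=\lfloor n/k\rfloor\ge nh/(2\delta)$ disjoint blocks of $k$ consecutive indices in $[1,n]$.

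**Step 1: pairs of windows that are hit separately.** Let $\bar{\mathbb P}$ denote probability averaged over the $Q$ blocks $A$. Put $M=2/c_1$ and $q_I=\bar{\mathbb P}[1\le N_A(I)\le M]$. In any block, at most $k/M$ windows receive more than $M$ points. Lemma 1 therefore gives $\sum_Iq_I\ge c_1k/2$.

Let $\mathcal I=\{I:q_I\ge c_1k/(4|\mathcal W|)\}$. Then $q_I\ge c\delta$ on $\mathcal I$, and $\sum_{I\in\mathcal I}q_I\ge c_1k/4$. Since $q_I\le k\bar p$, it follows that $|\mathcal I|\ge c/h$.

For each $I\in\mathcal I$,

$$\sum_J\bar{\mathbb P}[1\le N_A(I)\le M,\ N_A(J)\ge1]\le kq_I.$$

Hence all but at most $2k$ windows $J$ satisfy

$$\bar{\mathbb P}[1\le N_A(I)\le M,\ N_A(J)=0]\ge q_I/2.\tag{4}$$

Call such pairs $(I,J)\in\mathcal I^2$ *good*. The proportion of pairs that are not good is at most $2k/|\mathcal I|\le C\delta$.

Fix a good pair. For any interval $A$ of indices define

$$T_A=\sum_{i\in A}\big(\mathbf 1_I(X_i)-\mathbf 1_J(X_i)\big)f(Z_i),\qquad\phi_A(t)=|\mathbb Ee^{\mathrm itT_A}|^2=\mathbb E\cos\big(t(T_A-T_A')\big),$$

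where $T_A'$ is an independent copy of $T_A$. Say that $A$ is *$(t,u)$-rough* if $\phi_A(t)\le1-u$.

In each block, the event in (4) has probability at most $C\delta$. It therefore has probability at least $c\delta$ in at least $cQ$ blocks. On this event $T_A\in[\kappa^{-1},M\kappa]$, while $\mathbb P[T_A'=0]\ge1-2k\bar p\ge1/2$. Put $t_0=1/(M\kappa)$. We conclude that at least $cQ$ blocks are $(t,u_0)$-rough for every $t\in[t_0/2,t_0]$, with $u_0=c\delta$.

**Step 2: passing to low frequencies.** Let $A'$ be an interval immediately following an interval $A$. Deleting the last $\lceil h^{-1/2}\rceil$ indices of $A$, or all of them if there are fewer, changes $T_A$ with probability at most $C\sqrt h$. The second covariance inequality then yields, for all $t$,

$$\phi_{A\cup A'}(t)\le\phi_A(t)\phi_{A'}(t)+C\epsilon.\tag{5}$$

Since $1-\cos2y\le4(1-\cos y)$, a $(t,u)$-rough interval is $(t/2,u/4)$-rough. The convex hull of four disjoint $(t,u)$-rough intervals consists of these intervals and at most three gaps. By (5) and $0\le\phi\le1$, the hull satisfies

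$$\phi(t/2)\le(1-u/4)^4+C\epsilon\le1-(u-u^2-C\epsilon).$$

Grouping rough intervals in consecutive fours, we can thus halve the frequency and lose at most $u^2+C\epsilon$ in roughness. After at most $\log_2n$ halvings, the total loss is at most $C\delta^2\log n$. By (3), this is at most $u_0/2$ for large $n$.

Any $t\in[1/n,t_0]$ equals $2^{-j}t'$ with $t'\in[t_0/2,t_0]$, $j\le\log_2n$ and $4^{-j}\ge t^2$. Hence $[1,n]$ contains at least $\lfloor cQt^2\rfloor$ disjoint $(t,u_0/2)$-rough intervals. Apply (5) from left to right. Each rough interval, with the gap preceding it, multiplies the current bound by at most $1-u_0/2$ and adds at most $C\epsilon$. Therefore

$$\phi_{[1,n]}(t)\le(1-u_0/2)^{\lfloor cQt^2\rfloor}+C\epsilon/u_0\le Ce^{-cnht^2}+C\delta,\qquad \frac1n\le t\le t_0.\tag{6}$$

**Step 3: from Fourier decay to a large error.** Let $Y_I$ be the value of $S_n-\mathbb ES_n$ at the centre of $I$, and put

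$$\hat\mu(s)=\frac1{|\mathcal I|}\sum_{I\in\mathcal I}e^{\mathrm isY_I},\qquad T=\frac{t_0}2\sqrt{L(n)}.$$

For $s\in[T,2T]$, the frequency $s/\sqrt{nh}$ lies in $[1/n,t_0]$, because $nh\ge L(n)$. Expanding the square, and using (6) for good pairs and then (3), we get

$$\mathbb E|\hat\mu(s)|^2\le C\delta+\big(Ce^{-cs^2}+C\delta\big)^{1/2}\le Ce^{-2c_2L(n)}$$

for some $c_2>0$. By Markov's inequality, with probability at least $1-Ce^{-c_2L(n)}$,

$$\frac1T\int_T^{2T}|\hat\mu(s)|^2\,ds\le e^{-c_2L(n)}.\tag{7}$$

Write $\Delta=\Delta_n(f;h)$. Since $|Y_I|\le\Delta$, the entire function $F(z)=e^{\mathrm i\Delta z}\hat\mu(z)$ is bounded by one on the upper half-plane, and $F(\mathrm iT)\ge e^{-2\Delta T}$. Poisson's inequality for bounded analytic functions, followed by Jensen's inequality, gives

$$-2\Delta T\le\int_{\mathbb R}\frac{T\log|F(s)|}{\pi(s^2+T^2)}\,ds\le\frac1{5\pi T}\int_T^{2T}\log|F(s)|\,ds\le\frac1{10\pi}\log\Big(\frac1T\int_T^{2T}|\hat\mu(s)|^2ds\Big).$$

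On the event (7), this forces $\Delta\ge c_2L(n)/(20\pi T)=c\sqrt{L(n)}$. ∎

## Appendix B. Proof of Theorem 2

Constants in this appendix are absolute. We begin with a sequence of signs.

**Lemma 2.** *There are constants $c_0,\lambda_0>0$ with the following property. Let $\lambda\ge\lambda_0$. Let $\ell$ be nondecreasing on $[1,\infty)$, with $\ell(m)/\log(em)$ nonincreasing and $\ell(m)\ge1+\log\log(em)$. Then there is a strictly stationary sequence $\{\xi_j\}_{j\in\mathbb Z}$ of mean-zero signs such that, for all $j$ and all $m\ge1$,*

$$|\xi_{j+1}+\dots+\xi_{j+m}|\le B(m):=\lambda\sqrt{m\ell(m)},\qquad\rho(m)\le e^{-c_0\lambda^2\ell(m)}.$$

*Proof.* Put $B(0)=0$ and $\theta=1/24$. The function $B$ is increasing, and it is subadditive because $B(m)/m$ is nonincreasing.

Call a finite word of signs *admissible* if, for every $m$, each sum of $m$ consecutive letters has absolute value at most $B(m)$. Alternating words are admissible. Let $\nu$ be the uniform law on the admissible words of a given length. All estimates below are uniform in the length, and $\lambda_0$ is enlarged as needed.

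**Step 1: monotonicity.** Place the origin at any cut of the word. Consider integer paths $s$ with $s_k\equiv k\pmod2$ whose increments form an admissible word. These paths are closed under pointwise maxima and minima, and under addition of even constants.

A *box* is a finite nonempty set of paths of the form $\{u\le s\le v\}$, where $u$ and $v$ may take infinite values. We claim that raising $u$ and $v$ stochastically raises the uniform law on the box.

Let $\mathcal B$ be the original box and $\mathcal B'$ the raised one. If $s\in\mathcal B$ and $s'\in\mathcal B'$, then $s\wedge s'\in\mathcal B$ and $s\vee s'\in\mathcal B'$. Daykin's (1977) inequality states that $|\mathcal A||\mathcal A'|\le|\mathcal A\vee\mathcal A'||\mathcal A\wedge\mathcal A'|$ for finite subsets of a distributive lattice. For an increasing set $\mathcal U$, it gives $|\mathcal B\cap\mathcal U||\mathcal B'|\le|\mathcal B'\cap\mathcal U||\mathcal B|$, which is the claim.

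**Step 2: concentration.** We use a martingale argument for height functions, as in Cohn, Elkies and Propp (1996). Set $s_0=0$ and reveal $s_1,s_2,\dots$ in turn. Suppose two values are possible for the next height, with conditional path laws $\nu^-$ and $\nu^+$. Step 1 gives $\nu^-\preceq\nu^+\preceq\nu^-+2$. The two conditional means of $s_k$ thus differ by at most $2$.

By symmetry $\mathbb Es_k=0$. As the origin is arbitrary, the Azuma–Hoeffding inequality gives

$$\nu\big[|s_j-s_i|\ge u\big]\le2e^{-u^2/(2|j-i|)}.$$

Sub-Gaussian chaining (van der Vaart and Wellner, 1996, Theorem 2.2.4) then gives $\nu[\max_{|k|\le m}|s_k|>u\sqrt m]\le Ce^{-cu^2}$. Sum this over the scales $2^jm$, using $2\ell(2^jm)\ge\ell(m)+\log(1+j\log2)$. For some $c_*>0$ and all $m\ge1$, we obtain

$$\nu\big[\exists k:|s_k|>\theta B(|k|\vee m)\big]\le C\sum_{j\ge0}e^{-c\lambda^2\ell(2^jm)}\le\eta(m):=e^{-c_*\lambda^2\ell(m)}.\tag{8}$$

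**Step 3: contraction across a cut.** For a word $y$ read away from a cut, with partial sums $y_k$, define its *excess* by

$$D(y)=\max_{k\ge0}\big(|y_k|-\theta B(k)\big)\ge0.$$

Split the whole word as $xy$, with $x$ read backwards. Let $\nu'$ be the uniform law on admissible words of the same length as $y$. We claim that, for $t\ge0$,

$$\nu\big[D(y)>D(x)/4+t\,\big|\,x\big]\le4\nu'[D>t].\tag{9}$$

By (8), the right side is at most $4\eta(1)$ for $t=0$, and at most $4\eta(m)$ for $t=\theta B(m)$.

Given $x$, the path $y$ is uniform on a box with $y_0=0$. Its lower bounds are $-a_k$, where $a_k=\min_{l\ge0}(B(k+l)+x_l)$. Admissibility of $x$ gives $a_k\ge0$, and the definition of the excess gives $a_k\ge(1-\theta)B(k)-D(x)$. Let $H$ be the largest even integer not exceeding $D(x)/4$. For $k\ge1$,

$$H+a_k\ge\frac{D(x)+a_k}4-2\ge\frac{1-\theta}4B(k)-2\ge\theta B(k).$$

Raise the starting height to $H$ and remove the other upper bounds. By Step 1, $y$ is dominated by $H+y^*$, where $y^*$ has law $\nu'$ conditioned on $\{y_k^*\ge-H-a_k\text{ for all }k\ge1\}$. This event contains $\{D(y^*)=0\}$, so it has probability at least $1/2$. Hence

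$$\nu\big[\exists k\ge1:y_k>\theta B(k)+H+t\,\big|\,x\big]\le2\nu'[D>t].$$

Downward deviations are treated symmetrically, which proves (9). By time reversal, (9) also holds with $x$ and $y$ interchanged.

**Step 4: correlations.** Let $\varphi$ and $\psi$ be centred functions of unit variance, depending on an initial and a final segment of the word respectively. Let $r(m)$ be the supremum of $|\mathbb E\varphi\psi|$ over all word lengths and all such pairs whose segments are separated by at least $m$ letters.

We first bound $r(0)$. Write the word as $xy$, with $\varphi=\varphi(x)$ and $\psi=\psi(y)$. Put $\eta=\eta(1)$ and $E=\{D(x)=D(y)=0\}$. The complement of $E$ is covered by

$$F_1=\{D(y)>D(x)/4\},\qquad F_2=\{D(x)>D(y)/4\}.$$

By (9), $\mathbb E|\varphi\psi|\mathbf 1_{F_1}\le(\mathbb E\varphi^2\mathbf 1_{F_1})^{1/2}\le2\sqrt\eta$, and likewise for $F_2$.

Any two admissible words of zero excess can be joined at the cut. Thus $x$ and $y$ are independent given $E$. Moreover $\nu[E^c]\le2\eta$, so $|\mathbb E\varphi\mathbf 1_E|$ and $|\mathbb E\psi\mathbf 1_E|$ are at most $\sqrt{2\eta}$. Consequently

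$$r(0)\le4\sqrt\eta+\frac{2\eta}{1-2\eta}\le5\sqrt{\eta(1)}.\tag{10}$$

Next we show that

$$r(3m)\le4r(m)^2+5\sqrt{\eta(m)},\qquad m\ge1.\tag{11}$$

Write the word as $xzy$, where $z$ has $m$ letters and is separated by at least $m$ letters from the segments of $\varphi$ and $\psi$. Put $\eta=\eta(m)$ and $t=\theta B(m)\ge1$. With $x$ and $xz$ read backwards, now let

$$F_1=\{D(zy)>D(x)/4+t\},\qquad F_2=\{D(xz)>D(y)/4+t\}.$$

As before, $\mathbb E|\varphi\psi|\mathbf 1_{F_1\cup F_2}\le4\sqrt\eta$. Subadditivity of $B$ gives $D(y)\le2D(zy)+2t$ and $D(x)\le2D(xz)+2t$. Outside $F_1\cup F_2$, we therefore have $D(y)\le D(x)/2+4t$ and $D(x)\le D(y)/2+4t$. It follows that $D(x)\le8t$ and $D(zy)\le3t$.

Place the origin between $x$ and $z$, with $s_0=0$. We have just shown that, outside $F_1\cup F_2$, both of the following events hold:

$$E_0=\Big\{\max_{0\le k\le m}|s_k|\le4t\Big\},\qquad E=\big\{|s_k|\le\theta B(|k|)+11t\text{ for all }k\big\}.$$

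Choose an even integer $H\in[8t,10t]$. If $z$ and $z'$ both satisfy $E_0$, Step 1 shows that the path given $z$ is dominated by $H$ plus the path given $z'$. Average over $z'$ conditionally on $E_0$, which has probability at least $1/2$. Applying (8), and treating downward deviations symmetrically, we get $\nu[E^c\mid z]\le4\eta$ on $E_0$.

The inequalities defining $E$ imply, for $i<0$ and $j>m$, that

$$|s_j-s_i|\le2\theta B(j-i)+22t\le B(j-i).$$

So all constraints linking $x$ with $y$ hold automatically, and $x$ and $y$ are independent given $z$ and $E$. On $E_0$, this gives

$$\big|\mathbb E[\varphi\psi\mathbf 1_E\mid z]\big|\le2\,\big|\mathbb E[\varphi\mathbf 1_E\mid z]\big|\,\big|\mathbb E[\psi\mathbf 1_E\mid z]\big|.$$

We have $\|\mathbb E[\varphi\mid z]\|_2\le r(m)$. By the conditional Cauchy–Schwarz inequality, $\|\mathbf 1_{E_0}\mathbb E[\varphi\mathbf 1_E\mid z]\|_2\le r(m)+2\sqrt\eta$. The same holds for $\psi$. Hence $r(3m)\le2(r(m)+2\sqrt\eta)^2+4\sqrt\eta$, which implies (11).

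To solve the recursion, note that $\ell(4)\le3\ell(1)$, and that $\ell(3m)\le\frac32\ell(m)$ for $m\ge4$. We claim that $r(m)\le\frac18\eta(m)^{1/8}$ for $m=4\cdot3^j$. The case $j=0$ follows from (10), which gives $r(4)\le r(0)\le5\eta(4)^{1/6}\le\frac18\eta(4)^{1/8}$. For the induction step, (11) gives

$$r(3m)\le\tfrac18\eta(m)^{1/4}\le\tfrac18\eta(3m)^{1/8}.$$

Since $r$ is nonincreasing, we conclude that $r(m-1)\le\eta(m)^{1/12}$ for all $m\ge1$.

**Step 5: a stationary limit.** Let $\nu_{[a,b]}$ be the uniform law on admissible words indexed by $[a,b]$. Take a subsequential limit of $\nu_{[-N,N]}$. It is invariant under a global change of sign and satisfies the bound on sums. The correlation bound passes to the limit for cylinder functions, and then to all of $L^2$. This gives the bound on $\rho$ with $c_0=c_*/12$.

It remains to prove stationarity. Let $y$ be the word on $[-N+1,N]$, read from the left, and let $E=\{D(y)=0\}$. On $E$, either sign may be placed at $-N$. So $y$ has the same conditional law given $E$ under $\nu_{[-N,N]}$ and under $\nu_{[-N+1,N]}$.

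Under both laws, $E$ has probability at least $1/2$. By (8), it differs with probability at most $\eta(\lfloor N/2\rfloor)\to0$ from an event determined by the first $\lfloor N/2\rfloor$ letters of $y$. By Step 4, $E$ is therefore asymptotically independent of any fixed cylinder event. The two laws thus give asymptotically equal probabilities to that event.

The same argument at the right end compares $\nu_{[-N+1,N]}$ with $\nu_{[-N+1,N+1]}$. The latter is the shift of $\nu_{[-N,N]}$, so the limit is shift invariant. ∎

We now prove the theorem. Observations are routed down a binary tree as in a rotor-router model (Holroyd and Propp, 2010), with the sequences of Lemma 2 in place of periodic rotors.

**Construction.** Attach an independent sequence $\xi^w$ from Lemma 2 to each dyadic interval $w$, using $\ell(m)=L(2^dm)$ when $|w|=2^{-d}$. This $\ell$ meets the hypotheses of the lemma, because $\log(e2^dm)/\log(em)$ is nonincreasing. The constant $\lambda$ is fixed below.

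Every time $i\in\mathbb Z$ visits $[0,1]$. Number the times that visit $w$ in increasing order, giving the number $1$ to the first positive time. The $j$th visitor moves to the left or right half of $w$ according to the sign $\xi_j^w$. Since $B(m)=o(m)$, each interval is visited infinitely often in both directions of time. Let $U_i$ be the limit point of the nested intervals visited by $i$.

Time $1$ uses the independent fair signs $\xi_1^w$, so $U_1$ is uniform. Let $N_n(w)$ be the number of visits to $w$ at times $1,\dots,n$. Shifting time by $n$ shifts $\xi^w$ by $N_n(w)$, which depends only on the sequences at strict ancestors of $w$. By induction on the depth, the shifted family has the same law as the original one. Thus $\{U_i\}$ is stationary. Almost surely no $U_i$ is a dyadic rational, and then $N_n(w)$ counts the observations in $w$.

**Counts.** Put $\mu_d=n2^{-d}$ and $R=5\lambda$. Let $d^*$ be the first depth with $\mu_d<R^2L(n)$. We claim that

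$$|N_n(w)-\mu_d|\le R\sqrt{\mu_dL(n)}\qquad\text{if }|w|=2^{-d},\ d\le d^*.$$

This is trivial at depth zero. If it holds at depth $d<d^*$, then $N_n(w)\le2\mu_d$. The signs used at $w$ then have a sum of absolute value at most $\lambda\sqrt{2\mu_dL(2n)}\le2\lambda\sqrt{\mu_dL(n)}$. Each half of $w$ therefore has error at most

$$\tfrac72\lambda\sqrt{\mu_dL(n)}\le R\sqrt{\mu_{d+1}L(n)},$$

which proves the claim.

Any interval $J$ is a disjoint union of at most two dyadic intervals of each depth $d\le d^*$, and at most two end pieces contained in intervals of depth $d^*$. Each end piece has error at most $2R^2L(n)$. Summing the geometric series over depths with $2^{-d}\le|J|$, we bound the left side of (1) by

$$7R\sqrt{n|J|L(n)}+4R^2L(n).\tag{12}$$

**Mixing.** Fix $k\ge1$ and put $m_w=N_{k-1}(w)+1$. The past $(U_i)_{i\le0}$ is a function of the sequences $P^w=(\xi^w_j)_{j\le0}$. The future $(U_i)_{i\ge k}$ is a function of the sequences $F^w=(\xi^w_{m_w+j})_{j\ge0}$.

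For $|w|=2^{-d}$, the bound (12) with $J=w$ gives $k2^{-d}\le2m_w+C\lambda^2L(k)$. Since $L(k)\le2\sqrt k$, it follows that $k\le C\lambda^4(2^dm_w)^2$. Assumption 1 then yields

$$L(k)\le C(\log\lambda)\,L(2^dm_w).$$

We can therefore fix an absolute $\lambda$ such that $c_0\lambda^2L(2^dm_w)\ge3L(k)$ for all $w$ and $k$.

Put $\varrho=e^{-3L(k)}$. We add the intervals $w$ one at a time, in order of depth, and show that the maximal correlation between the collected pasts and the collected futures remains at most $\varrho$. This is a conditional form of the tensorization argument of Witsenhausen (1975).

Let $\mathcal G$ be generated by the full sequences at the intervals preceding $w$. Given $\mathcal G$, the integer $m_w$ is fixed, so $P^w$ and $F^w$ have maximal correlation at most $\varrho$. Each of them is separately independent of $\mathcal G$, by stationarity of $\xi^w$.

Let $\varphi$ and $\psi$ be centred functions of the pasts and of the futures up to $w$. Then $\varphi_0=\mathbb E[\varphi\mid\mathcal G]$ depends only on the earlier pasts, and $\psi_0=\mathbb E[\psi\mid\mathcal G]$ only on the earlier futures. By induction and the Cauchy–Schwarz inequality,

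$$|\mathbb E\varphi\psi|\le\varrho\|\varphi_0\|_2\|\psi_0\|_2+\varrho\|\varphi-\varphi_0\|_2\|\psi-\psi_0\|_2\le\varrho\|\varphi\|_2\|\psi\|_2.$$

Martingale convergence extends this to the whole tree. Thus $\rho(k)\le e^{-3L(k)}$. ∎

## Appendix C. Proof of Theorem 3

Fix $\tau\in(0,1)$. The averages of $g$ over a grid of mesh $2h$ converge to $g$ in $L^1$. Hence there are between $c/h$ and $C/h$ grid windows $I$ with probability $p_I\ge2h(1-\tau)\|g\|_\infty$. We use only these windows.

Divide $[1,n]$ into alternating long and short blocks, of lengths $b=\lceil\log^5n\rceil$ and $q=\lceil\log^2n\rceil$, truncating the last block. For two windows, the pair of counts in a block takes at most $(b+1)^2$ values. The joint law of these pairs over the long blocks is therefore within $n(b+1)^2\alpha(q)=O(n^{-10})$, in total variation, of the product of its marginals. The same holds for the short blocks. We compute probabilities involving one or two windows under these product laws.

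The short blocks contribute variance at most $Cnhq^2/b\le Cnh/\log n$ to each window. By Bernstein's inequality and a union bound, their centred contributions are all $O(\sqrt{nh})$, with probability tending to one.

Let $W_I$ be the centred contribution of the long blocks. Under the product laws, denote its variance by $\sigma_I^2$ and the correlations by $r_{IJ}$. Since $N_A(I)^2\ge N_A(I)$, we have $\sigma_I^2\ge(1-o(1))np_I$. Since $\sum_JN_A(J)\le b$, we also have

$$\sum_J\big|\mathrm{Cov}(N_A(I),N_A(J))\big|\le2b|A|p_I.$$

Thus $\sum_J|r_{IJ}|\le Cb$. A greedy choice gives $h^{-1+o(1)}$ windows whose pairwise correlations satisfy $|r_{IJ}|\le\log^{-2}n$.

We use the following result of Zaitsev (1987). Let $W$ be a sum of independent centred vectors in $\mathbb R$ or $\mathbb R^2$, each of norm at most $v$. Let $\Gamma$ be centred Gaussian with the same covariance. For every Borel set $E$, with $s$-neighbourhood $E^s$,

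$$\mathbb P[W\in E]\le\mathbb P[\Gamma\in E^s]+Ce^{-cs/v},$$

and the same holds with $W$ and $\Gamma$ interchanged.

Apply this to the standardized sums, with $v=Cb/\sqrt{nh}$ and $s=1/\log n$. Put $u=\sqrt{2(1-\tau)\log(1/h)}$, and let $\pi_u=h^{1-\tau+o(1)}$ be the standard normal tail at $u$. We have $us\to0$ and $u^2r_{IJ}\to0$. Hence, uniformly over distinct chosen windows,

$$\mathbb P[W_I>u\sigma_I]\sim\pi_u,\qquad\mathbb P[W_I>u\sigma_I,\ W_J>u\sigma_J]\sim\pi_u^2.$$

The total variation errors are negligible compared with $\pi_u^2$, so these relations hold under the original law. The number of chosen windows with $W_I>u\sigma_I$ has mean $h^{-\tau+o(1)}\to\infty$, and its variance is of smaller order than its squared mean. By Chebyshev's inequality, it is positive with probability tending to one. Adding the short blocks, we obtain

$$\Delta_n(1;h)\ge\big(2(1-\tau)-o(1)\big)\sqrt{\|g\|_\infty\log(1/h)}$$

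with probability tending to one. As $\tau$ is arbitrary, the theorem follows. ∎

## References

Alvarez, L. A. F. and C. C. X. Pinto (2023). A maximal inequality for local empirical processes under weak dependence. arXiv:2307.01328.

Cohn, H., N. Elkies and J. Propp (1996). Local statistics for random domino tilings of the Aztec diamond. *Duke Mathematical Journal* 85.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* 13.

Daykin, D. E. (1977). A lattice is distributive iff $|A||B|\le|A\vee B||A\wedge B|$. *Nanta Mathematica* 10.

Dedecker, J., M. Kroll, F. Merlevède and M. Wendler (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

Dwivedi, R., O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* 174.

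Einmahl, U. and D. M. Mason (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Annals of Statistics* 33.

Giné, E. and A. Guillou (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Annales de l'Institut Henri Poincaré (B)* 38.

Holroyd, A. E. and J. Propp (2010). Rotor walks and Markov chains. *Contemporary Mathematics* 520.

Khasminskii, R. Z. (1978). A lower bound on the risks of nonparametric estimates of densities in the uniform metric. *Theory of Probability and Its Applications* 23.

Liu, W. and W. B. Wu (2010). Simultaneous nonparametric inference of time series. *Annals of Statistics* 38.

Merlevède, F., M. Peligrad and E. Rio (2009). Bernstein inequality and moderate deviations under strong mixing conditions. *IMS Collections* 5.

Neumann, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Annals of Statistics* 26.

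Stute, W. (1982). A law of the logarithm for kernel density estimators. *Annals of Probability* 10.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields* 74.
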